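\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers,square,sort&compress]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\sH}{\mathscr H}
\newcommand{\Rcl}{R^{\mathrm{cl}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
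\newcommand{\dd}{\,\mathrm d}
\title{Sharp Minimax Risk for Noiseless Gaussian Halfspaces: Information Gain and Boundary Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine exact leading-order minimax risks for learning a homogeneous halfspace from the noiseless labels of $n$ independent Gaussian inputs, a problem also known as one-bit compressed sensing. We prove dimension-free inequalities which show that, for an arbitrary prior satisfying a mild covering condition, the learning curve for the misclassification probability is asymptotically a universal multiple $c_*\simeq0.4417$ of the learning curve for the Shannon information gain. The constant is the one obtained by Opper and Haussler for the spherical perceptron in the proportional limit. The proof localises the predictive entropy at the decision boundary and uses the Wasserstein continuity of the resulting cumulative Bayes risk. For all halfspaces in $\R^d$ we deduce that the minimax misclassification probability is asymptotic to $c_*d/n$ along every joint path with $d\to\infty$ and $n/d\to\infty$. It is asymptotic to $c_*k\log(d/k)/n$ for $k$-sparse halfspaces and to $c_*n^{-1}\log M$ for the hardest class of $M$ halfspaces. We also obtain the exact constant for $\ell_q$ balls with $0<q<2$ in the sparse regime, for which the least favourable signals have a triangular energy profile.
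\end{abstract}

\section{Introduction}
For regression in Gaussian noise, the minimax risk over the standard parameter classes is known together with its leading constant. For classification with deterministic labels the likelihood is discontinuous, there is no local Gaussian approximation of the usual kind, and the corresponding risks have been determined only up to constant or logarithmic factors. This paper determines the leading constants in the basic model of a halfspace with Gaussian inputs.

Let $\Sph$ be the unit sphere of $\R^d$, $d\ge2$, and let $\theta$ belong to a known compact set $\Theta\subset\Sph$. We observe $D_n=(X_i,Y_i)_{i\le n}$, in which the inputs $X_i\sim\cN(0,I_d)$ are independent and
\begin{equation}
Y_i=y_\theta(X_i),\qquad y_\theta(x)=\one_{\{\ip\theta x>0\}}.
\end{equation}
The minimax risks of estimation and classification are
\begin{equation}
R_n(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\,\angle(\hat\theta,\theta),\qquad
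\Rcl_n(\Theta)=\inf_{\hat f}\sup_{\theta\in\Theta}\Prob\bigl(\hat f(X_{n+1})\ne Y_{n+1}\bigr).
\end{equation}
Here $\angle$ is the angle, $\hat\theta$ is a unit vector and $\hat f$ is an arbitrary classifier. Both are constructed from $D_n$ and may be randomised. Two halfspaces disagree at a Gaussian input with probability equal to their angle divided by $\pi$, so $\pi\Rcl_n\le R_n$. All our results involve the constants
\begin{equation}\label{eq:gamma}
\gamma=\frac1{\sqrt{2\pi}}\int_\R h(\Phi(t))\dd t\simeq0.7206,\qquad c_*=\frac1{\pi\gamma}\simeq0.4417,
\end{equation}
in which $h$ is the binary entropy in nats and $\Phi$ is the normal distribution function.

For $\Theta=\Sph$, \citet{long1995,long2003} proved that the sample complexity at accuracy $\epsilon$ and fixed confidence is of order $d/\epsilon$, and \citet{balcan2013} extended this to log-concave inputs. These bounds have unmatched constants. Using the replica method, \citet{opper1991} computed the Bayes error under the uniform prior when $d\to\infty$ with $n/d$ fixed, and found that it behaves as $0.442\,d/n$ for large values of the ratio. \citet{watkin1993} argued that a single halfspace attains this error. The proportional-limit formulae were proved by \citet{barbier2019} for priors with independent coordinates. \citet{luneau2020} extended the formula for the mutual information to sparse product priors with $k/d\asymp d^{-a}$, $a<1/9$, and with $n$ a fixed multiple of $k\log(d/k)$. These results describe errors of order one under a prescribed product prior. A minimax constant requires relative control of an error that tends to zero, uniformly over all priors.

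The same observation model is studied under the name of one-bit compressed sensing \citep{boufounos2008,plan2013}. For $k$-sparse signals the optimal error is $k/n$ up to logarithmic factors \citep{jacques2013,matsumoto2024}. For signals with $\|\theta\|_1\le\sqrt k$, an error of $(k/n)^{1/3}$ up to logarithmic factors is attainable \citep{chenyuan2024}. \citet{chen2026} recently proved a lower bound of order $(k/(n\sqrt{\log n}))^{1/3}$, with analogues for $\ell_q$ balls, in the uniform setting in which the signal is chosen after the inputs. For general priors, \citet{ma2026} give upper and lower sample bounds which differ by powers of the accuracy. We are not aware of a one-bit counterpart of the exact minimax asymptotics of \citet{donoho1994} for sparse normal means.

Our approach is through the information gain, which is the conditional entropy of the next label. Given a prior $\mu$ for $\theta$, let $\cE_n(\mu)$ and $\cB_n(\mu)$ be the Bayes risks of estimation and classification, and put
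\begin{equation}
\ell_n(\mu)=H(Y_{n+1}\mid X_{n+1},D_n).
\end{equation}
The information gain obeys a chain rule and is therefore much easier to compute than either risk. It is controlled by metric entropy \citep{yang1999}, and \citet{amari1993} showed that in fixed dimension it is asymptotic to the number of parameters divided by $n$. The difficulty lies in converting it into an error probability. The general comparison of \citet{haussler1994},
\begin{equation}\label{eq:hks}
(2\log2)\,\cB_n\le\ell_n\le h(\cB_n),
\end{equation}
leaves a factor of order $\log(1/\cB_n)$ undetermined. We close this gap for Gaussian halfspaces.

The central tool comes from the study by \citet{shah2026} of population regret when an independent component of a signal is omitted. In that work a Bayes risk is localised at the decision boundary, where it becomes the boundary density multiplied by a cumulative Bayes risk of the omitted component. A quantile representation, which goes back to the theory of cumulative entropy \citep{klein2016}, shows that this functional is Lipschitz in the quadratic Wasserstein distance. Estimation from samples is not considered in \citep{shah2026}. We let the posterior fluctuation of $\theta$, projected on a new input, play the part of the omitted component. The cumulative Bayes risk and the Wasserstein distance are both homogeneous of degree one, so a Gaussian approximation of this projection gives a relative error bound however small the posterior has become.

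For a general prior the projection need not be close to Gaussian. We show that it becomes so after conditioning on a variable with a bounded number of values. This step combines the theorem on typical projections \citep{sudakov1978,diaconis1984,reeves2017} with an energy-increment argument of the kind used in weak regularity \citep{frieze1999}; see \citep{eldan2020} for related decompositions of measures. A small part of the sample then suffices to choose among the resulting candidates, by the testing method of \citet{lecam1973}.

\subsection{Summary of the contributions}
Theorem~\ref{thm:main} states that, for every prior, every $\delta\in(0,1)$ and $1\le m\le n$,
\begin{equation*}
\ell_{n+m}\le(1+\delta)\gamma\,\cE_n+\frac{C_\delta}m,\qquad
\pi\cB_{n+m}\le\cE_{n+m}\le(1+\delta)\min\Bigl\{\frac{\ell_n}\gamma,\pi\cB_n\Bigr\}+\frac{C_\delta}m .
\end{equation*}
The last inequality requires that the metric entropy of the support, at one fixed scale, be small compared with $n$. The constant $C_\delta$ depends on neither the dimension nor the prior. Thus, when the risks are large compared with $1/n$, the curves $\cB_n$, $\cE_n/\pi$ and $c_*\ell_n$ agree up to factors $1+o(1)$ in their values and in the sample size.

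We use this equivalence to prove that
\begin{equation*}
R_n(\Theta)\sim\pi\Rcl_n(\Theta)\sim
\begin{cases}
\dfrac d{\gamma n},&\Theta=\Sph,\\[8pt]
\dfrac{k\log(d/k)}{\gamma n},&\Theta=\{\theta\in\Sph:\|\theta\|_0\le k\},\\[8pt]
\Bigl(\dfrac{9k}{8\gamma n}\log\dfrac d{k^{1/3}n^{2/3}}\Bigr)^{1/3},&\Theta=\{\theta\in\Sph:\|\theta\|_1\le\sqrt k\}.
\end{cases}
\end{equation*}
These equivalents hold along all joint paths on which the right-hand side tends to zero while $d$, $k$ and the displayed logarithm tend to infinity (Theorems~\ref{thm:sphere} and~\ref{thm:sparse}). The last two are cases of a formula for all $\ell_q$ balls with $0\le q<2$. On the full sphere we also prove a strong converse, which shows that the sample complexity of proper learning is asymptotic to $c_*d/\epsilon$ at every fixed confidence. Corollary~\ref{cor:finite} gives the sharp constant for finite classes.

\subsection{Notation and conventions}
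The symbols $X$ and $\zeta$ denote a standard Gaussian vector and a standard normal variable, and $\varphi=\Phi'$. A law $\nu$ on $\R$ has distribution function $F_\nu$ and quantile function $Q_\nu$, and $W_2$ is the quadratic Wasserstein distance. Caps and separated sets in $\Sph$ refer to the angle. We write $N(\Theta,r)$ for the least number of closed caps of radius $r$ covering $\Theta$, and $\angle(\theta,V)=\min_{v\in V}\angle(\theta,v)$. The letter $C$ denotes an absolute constant, which may vary, and subscripts indicate any further dependence.

The posterior given $D_n$ is $\mu_n$. The sequence $\ell_n$ is nonincreasing, and the chain rule gives
\begin{equation}
\mathcal I_n:=\sum_{i=0}^{n-1}\ell_i=-\E\log Z_n,\qquad Z_n=\mu\{v:y_v(X_i)=Y_i\text{ for all }i\le n\}.
\end{equation}
A nonnegative integer-valued variable with mean $a$ has entropy at most $1+\log(1+a)$. We put $\chi(t)=t\log^2t+(1-t)\log^2(1-t)$ and note that $\chi(t)\le C\min\{t,1-t\}^{1/2}$.

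\subsection{Organisation of the paper}
Section~\ref{sec:layer} contains the boundary-layer estimates, which bound the information gain in terms of the error. Section~\ref{sec:inverse} proves the converse for a single prior, and Section~\ref{sec:equivalence} converts both directions into statements about learning curves. The full sphere is treated in Section~\ref{sec:sphere}, and sparse and finite classes in Section~\ref{sec:sparse}. Section~\ref{sec:discussion} describes the limits of the results. One Gaussian calculation is deferred to the appendix.

\section{Boundary-layer representation of predictive risk}\label{sec:layer}
\subsection{Cumulative Bayes risks}
Throughout, $\psi$ denotes either of the functions
\begin{equation}
\psi_{\log}(t)=h(t)/\gamma,\qquad \psi_{01}(t)=\pi\min\{t,1-t\}.
\end{equation}
Each is concave on $[0,1]$, symmetric about $1/2$ and zero at the endpoints, and $\psi'\in L^2(0,1)$.

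\begin{definition}[Predictive risk, spread and cumulative Bayes risk]
For a prior $\mu$ on $\Sph$ let $P_\mu(x)=\mu\{\theta:y_\theta(x)=1\}$. For such a prior, and for a law $\nu$ on $\R$ with finite second moment, define
\begin{equation*}
\cG_\psi(\mu)=\E\,\psi(P_\mu(X)),\qquad
\Delta(\mu)=\min_{w\in\Sph}\E_\mu\angle(\theta,w),\qquad
\sH_\psi(\nu)=\varphi(0)\int_\R\psi(F_\nu(t))\dd t .
\end{equation*}
\end{definition}
With this notation,
\begin{equation}\label{eq:curves}
\ell_n/\gamma=\E\,\cG_{\psi_{\log}}(\mu_n),\qquad \pi\cB_n=\E\,\cG_{\psi_{01}}(\mu_n),\qquad \cE_n=\E\,\Delta(\mu_n).
\end{equation}
Let $\theta,\theta'$ be independent with law $\mu$. Since $h(t)\ge2t(1-t)$ and $\pi\gamma<3$,
\begin{equation}\label{eq:crude}
\Delta(\mu)\le\E\,\angle(\theta,\theta')=2\pi\,\E\,[P_\mu(X)(1-P_\mu(X))]\le3\,\cG_\psi(\mu).
\end{equation}
The following lemma is proved for canonical losses in \citep[Section~4]{shah2026}. We include the argument because we also need it for $\psi_{01}$.

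\begin{lemma}[Wasserstein continuity]\label{lem:lipschitz}
The functional $\sH_\psi$ is translation invariant and concave under mixtures. Moreover,
\begin{equation*}
\sH_\psi(\cN(0,s^2))=s,\qquad |\sH_\psi(\nu)-\sH_\psi(\nu')|\le C\,W_2(\nu,\nu').
\end{equation*}
\end{lemma}
\begin{proof}
The first two properties are immediate. The Gaussian value follows from \eqref{eq:gamma} and from $\int\min\{\Phi,1-\Phi\}=\sqrt{2/\pi}$. Write $\psi(F_\nu(t))$ as $\int_0^{F_\nu(t)}\psi'$ for $t<0$ and as $-\int_{F_\nu(t)}^1\psi'$ for $t\ge0$. Since $\psi'Q_\nu$ is integrable, Fubini's theorem gives
\begin{equation*}
\int_\R\psi(F_\nu(t))\dd t=-\int_0^1\psi'(a)Q_\nu(a)\dd a .
\end{equation*}
The Lipschitz bound follows from the Cauchy-Schwarz inequality and $W_2(\nu,\nu')=\|Q_\nu-Q_{\nu'}\|_{L^2}$.
\end{proof}

\subsection{Localisation at the decision boundary}
\begin{proposition}[Localisation]\label{prop:local}
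Let $w\in\Sph$ and $\sigma>0$, let $u$ be a random vector in the unit ball of $w^\perp$, and let $\mu$ be the law of $(w+\sigma u)/\|w+\sigma u\|$. For fixed $x$, let $\nu_x$ be the law of $\ip ux$. Then
\begin{equation}
0\le\sigma\,\E\,\sH_\psi(\nu_X)-\cG_\psi(\mu)\le C\sigma^3 .
\end{equation}
\end{proposition}
\begin{proof}
The normal variable $\ip wX$ is independent of $\nu_X$, and $P_\mu(X)=1-F_{\nu_X}(-\ip wX/\sigma)$. By symmetry of $\psi$ and $\varphi$,
\begin{equation*}
\cG_\psi(\mu)=\sigma\int_\R\varphi(\sigma t)\,\E\,\psi(F_{\nu_X}(t))\dd t .
\end{equation*}
For $t\ne0$ the number $\E F_{\nu_X}(t)=\E\,\Phi(t/\|u\|)$ is at least as far from $1/2$ as $\Phi(t)$. Jensen's inequality therefore gives $\E\,\psi(F_{\nu_X}(t))\le\psi(\Phi(t))$. It remains to use $0\le\varphi(0)-\varphi(\sigma t)\le\sigma^2t^2$ and the integrability of $t^2\psi(\Phi(t))$.
\end{proof}

\subsection{Information gain under side information}
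Put $g(0)=0$ and
\begin{equation}\label{eq:g}
g(r)=\E\,h(\Phi(\zeta\cot r)),\qquad 0<r\le\pi/2 .
\end{equation}
This is the entropy of $y_\theta(X)$ given $\ip wX$ when $\angle(\theta,w)=r$. Appendix~\ref{app:g} shows that $g$ is increasing and concave, with $g(r)\sim\gamma r$ as $r\to0$. In particular $g(r)\le\gamma r$.

\begin{lemma}[Entropy within a cap]\label{lem:cap}
If $\mu$ is supported in a cap of radius $r$, then $\E\,h(P_\mu(X))\le\gamma r$.
\end{lemma}
\begin{proof}
For $r\ge\pi/2$ use $\log2=g(\pi/2)\le\gamma\pi/2$. Otherwise let $w$ be the centre of the cap. Given $\ip wX=t$, the mean of $P_\mu(X)$ is $\E_\mu\Phi(t\cot\angle(\theta,w))$, which is at least as far from $1/2$ as $\Phi(t\cot r)$. Jensen's inequality gives $\E\,h(P_\mu(X))\le g(r)$.
\end{proof}

\begin{proposition}[Side-information bound]\label{prop:side}
Let $S$ be a discrete function of $(\theta,D_n)$. Suppose that $\theta$ lies in a cap whose centre and radius $r$ are determined by $(S,D_n)$. Then, for every $m\ge1$,
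\begin{equation}
\ell_{n+m}\le\gamma\,\E\,r+H(S\mid D_n)/m .
\end{equation}
\end{proposition}
\begin{proof}
Monotonicity, the chain rule and subadditivity give
\begin{align*}
m\ell_{n+m}&\le H(Y_{n+1},\ldots,Y_{n+m}\mid X_{n+1},\ldots,X_{n+m},D_n)\\
&\le H(S\mid D_n)+mH(Y_{n+1}\mid X_{n+1},D_n,S).
\end{align*}
The input $X_{n+1}$ is independent of $(\theta,D_n,S)$, so Lemma~\ref{lem:cap} applies to the law of $\theta$ given $(D_n,S)$.
\end{proof}

\section{An inverse theorem for arbitrary priors}\label{sec:inverse}
Lemma~\ref{lem:cap} shows that a concentrated prior has small predictive entropy. We now prove a converse with the same constant, in which a single centre is replaced by a bounded number of centres.

\subsection{Typical Gaussian projections}
The next lemma is a qualitative form of a known result; see \citep{reeves2017} for explicit rates.

\begin{lemma}[Typical projections]\label{lem:projection}
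Let $v,v'$ be independent copies of a random vector with $\|v\|\le2$, let $s\in[0,2]$, and let $\nu_x$ be the law of $\ip vx$. Put $\alpha=\E\bigl|\|v\|^2-s^2\bigr|+\E|\ip v{v'}|$. Then, for every $\eta>0$,
\begin{equation*}
\E\,W_2(\nu_X,\cN(0,s^2))\le\eta+C_\eta\sqrt\alpha .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\hat\nu$ denote the characteristic function of $\nu$, and put $\rho(\nu,s)=\int|\hat\nu(t)-e^{-s^2t^2/2}|^2\varphi(t)\dd t$. Integration over $X$ gives
\begin{equation*}
\E|\hat\nu_X(t)-e^{-s^2t^2/2}|^2=\E\,e^{-t^2\|v-v'\|^2/2}-2e^{-s^2t^2/2}\,\E\,e^{-t^2\|v\|^2/2}+e^{-s^2t^2}\le2t^2\alpha,
\end{equation*}
so $\E\,\rho(\nu_X,s)\le2\alpha$. The laws with fourth moment at most $M$ form a $W_2$-compact set. The function $\rho$ is continuous and vanishes only when $\nu=\cN(0,s^2)$. Hence there is $c=c(\eta,M)>0$ such that, for these laws and all $s\in[0,2]$, the inequality $W_2(\nu,\cN(0,s^2))\ge\eta/2$ implies $\rho(\nu,s)\ge c$.

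The expected fourth moment of $\nu_X$ is at most $48$, and the independent coupling gives $\E\,W_2^2(\nu_X,\cN(0,s^2))\le8$. By the Markov and Cauchy-Schwarz inequalities,
\begin{equation*}
\E\,W_2(\nu_X,\cN(0,s^2))\le\eta/2+\sqrt8\,(2\alpha/c+48/M)^{1/2}.
\end{equation*}
The assertion follows on choosing $M$ large in terms of $\eta$.
\end{proof}

\subsection{Finite decompositions}
\begin{proposition}[Quantisation by the cumulative Bayes risk]\label{prop:flat}
For every $\eta>0$ there is $K_\eta<\infty$ with the following property. Let $u$ be a random vector in the unit ball of a Euclidean space of any dimension, and let $\nu_x$ be the law of $\ip ux$. Then some set $U$ of at most $K_\eta$ points of that space satisfies
\begin{equation}
\E\min_{c\in U}\|u-c\|\le\E\,\sH_\psi(\nu_X)+\eta .
\end{equation}
\end{proposition}
\begin{proof}
Fix $\beta\in(0,1)$. We construct successively finer finite partitions $\cP_0,\cP_0',\cP_1,\cP_1',\ldots$ of the unit ball, starting from the trivial partition and ignoring null cells. Given $\cP_j$, put
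\begin{equation*}
c_j=\E[u\mid\cP_j],\qquad s_j=\beta\lfloor\|u-c_j\|/\beta\rfloor,
\end{equation*}
and let $\cP_j'$ refine $\cP_j$ according to the value of $s_j$. On each cell of $\cP_j'$ let $z_j$ be a unit eigenvector for the largest eigenvalue of
\begin{equation*}
M_j=\E[(u-c_j)(u-c_j)^\top\mid\cP_j'].
\end{equation*}
Let $\cP_{j+1}$ refine $\cP_j'$ according to the value of $\lfloor\ip u{z_j}/\beta\rfloor$. Each refinement multiplies the number of cells by at most $2/\beta+2$.

The centres $c_j$ form a martingale, so $\sum_j\E\|c_{j+1}-c_j\|^2\le1$. Choose $j\le\beta^{-2}$ with $\E\|c_{j+1}-c_j\|^2\le\beta^2$. By construction $|\ip{u-c_{j+1}}{z_j}|\le\beta$. Since $z_j$ and $c_{j+1}-c_j$ are $\cP_{j+1}$-measurable, orthogonality yields
\begin{equation*}
\E\|M_j\|_{\rm op}=\E\ip{u-c_j}{z_j}^2=\E\ip{u-c_{j+1}}{z_j}^2+\E\ip{c_{j+1}-c_j}{z_j}^2\le2\beta^2 .
\end{equation*}
Let $v=u-c_j$ and let $v'$ be a conditionally independent copy given $\cP_j'$. Then
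\begin{equation*}
\bigl|\|v\|^2-s_j^2\bigr|\le4\beta,\qquad \E\ip v{v'}^2=\E\operatorname{Tr}M_j^2\le4\,\E\|M_j\|_{\rm op}\le8\beta^2 .
\end{equation*}
The quantity $\alpha$ of Lemma~\ref{lem:projection}, computed on each cell of $\cP_j'$ with $s=s_j$, therefore has mean at most $7\beta$.

For each $x$, the law $\nu_x$ is a mixture of translates of the conditional laws of $\ip vx$ on these cells. Lemmas~\ref{lem:lipschitz} and~\ref{lem:projection} and Jensen's inequality give, for any $\eta'>0$,
\begin{equation*}
\E\,\sH_\psi(\nu_X)\ge\E\,s_j-C\bigl(\eta'+C_{\eta'}\sqrt{7\beta}\bigr).
\end{equation*}
Let $U$ be the set of values of $c_j$ and note that $\|u-c_j\|\le s_j+\beta$. The proof is completed by choosing first $\eta'$ and then $\beta$ sufficiently small in terms of $\eta$.
\end{proof}

\subsection{A relative bound on the sphere}
The error in Proposition~\ref{prop:flat} is proportional to the radius of the support, which may be much larger than the spread. Distant mass must therefore be treated separately.

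\begin{theorem}[Inverse theorem]\label{thm:inverse}
For every $\delta\in(0,1)$ there are $K<\infty$ and $r_0>0$, depending only on $\delta$, such that every prior with $\Delta(\mu)\le r_0$ admits a set $V\subset\Sph$ of at most $K$ points with
\begin{equation}
\E_\mu\angle(\theta,V)\le(1+\delta)\,\cG_\psi(\mu).
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $\Delta=\Delta(\mu)>0$. Let $w$ attain this minimum. Fix $p\in(0,1/16)$ such that $\sqrt p\le\delta/9$ and $\psi'\ge\pi$ on $(0,2\sqrt p]$. Let $B$ be the cap with centre $w$ and radius $\Delta/p$, so that $\mu(B^c)\le p$, and put $\mu'=\mu(\cdot\mid B)$.

Let $a$ and $b$ be the $\mu$-measures of the parts of $B^c$ and $B$, respectively, on which $y_\theta(X)\ne y_w(X)$. These are functions of $X$, and
\begin{equation*}
\cG_\psi(\mu)=\E\,\psi(a+b),\qquad \cG_\psi(\mu')=\E\,\psi(b/\mu(B)),\qquad \pi\E\,a=\E_\mu[\angle(\theta,w)\one_{B^c}].
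\end{equation*}
By concavity and nonnegativity, both $\psi(a+b)$ and $\psi(b)$ are at least $\mu(B)\psi(b/\mu(B))$. Since $a\le p$, we also have $\psi(a+b)\ge\psi(b)+\pi a$ whenever $b\le\sqrt p$. On the complementary event, $\E[a\one_{\{b>\sqrt p\}}]\le\sqrt p\,\E\,b\le\sqrt p\,\Delta/\pi$. Consequently
\begin{equation}\label{eq:split}
\mu(B)\,\cG_\psi(\mu')+\E_\mu[\angle(\theta,w)\one_{B^c}]\le\cG_\psi(\mu)+\delta\Delta/9 .
\end{equation}

Take $r_0\le p$ and put $\sigma=\tan(\Delta/p)\le2\Delta/p$. Then $\mu'$ has the form required in Proposition~\ref{prop:local}. Apply Proposition~\ref{prop:flat} in $w^\perp$ with $\eta=p\delta/18$, and let $V$ consist of $w$ and the normalisations of the vectors $w+\sigma c$, $c\in U$. Normalisation is $1$-Lipschitz from $w+w^\perp$ to $\Sph$ with the angular metric. Hence
\begin{equation*}
\E_{\mu'}\angle(\theta,V)\le\cG_\psi(\mu')+\eta\sigma+C\sigma^3\le\cG_\psi(\mu')+2\delta\Delta/9,
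\end{equation*}
provided that $r_0$ is small enough in terms of $\delta$. On $B^c$ we use $\angle(\theta,V)\le\angle(\theta,w)$. Together with \eqref{eq:split} this gives $\E_\mu\angle(\theta,V)\le\cG_\psi(\mu)+\delta\Delta/3$, and \eqref{eq:crude} completes the proof.
\end{proof}

\section{Equivalence of error and information gain}\label{sec:equivalence}
\subsection{Selection among finitely many halfspaces}
The two lemmas of this subsection are standard applications of testing \citep{lecam1973}. In both, $\theta$ is fixed.

\begin{lemma}[Selection]\label{lem:select}
Let $V\subset\Sph$ be finite and let $\hat v\in V$ minimise the number of mistakes on $m$ observations. Put $p(v)=\angle(\theta,v)/\pi$ and $p_0=\min_Vp$. Then
\begin{equation}\label{eq:test}
\Prob(\hat v=v)\le\exp\bigl(-m(\sqrt{p(v)}-\sqrt{p_0})^2\bigr),\qquad v\in V,
\end{equation}
and, for $0<\delta<1$,
\begin{equation}\label{eq:select}
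\E\,\angle(\theta,\hat v)\le(1+\delta)\angle(\theta,V)+\frac{2\pi(1+\log|V|)}{\delta m}.
\end{equation}
\end{lemma}
\begin{proof}
Let $v_0$ attain $p_0$ and suppose that $p(v)>p_0$. Let $a$ be the probability that $v$ errs and $v_0$ does not, and let $b$ be the probability of the reverse. If $v$ is selected, it makes no more mistakes than $v_0$. By Chernoff's bound this has probability at most
\begin{equation*}
\inf_{0<z\le1}(1-a-b+az+b/z)^m=\bigl(1-(\sqrt a-\sqrt b)^2\bigr)^m .
\end{equation*}
Since $a-b=p(v)-p_0$, $a\le p(v)$ and $b\le p_0$, we have $\sqrt a-\sqrt b\ge\sqrt{p(v)}-\sqrt{p_0}$. This proves \eqref{eq:test}. It follows that $G=m(\sqrt{p(\hat v)}-\sqrt{p_0})^2$ satisfies $\Prob(G\ge t)\le|V|e^{-t}$, so $\E\,G\le1+\log|V|$. Finally, $p(\hat v)\le(1+\delta)p_0+(1+1/\delta)G/m$.
\end{proof}

We shall use the following volume bound. An $s$-separated subset of the unit sphere of a $j$-dimensional subspace has at most
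\begin{equation}\label{eq:packing}
(1+\pi t)^j
\end{equation}
points in any cap of $\Sph$ of radius $ts$. Indeed, these points have Euclidean separation at least $2s/\pi$ and lie in a $j$-dimensional ball of radius $ts$.

\begin{lemma}[Pilot estimator]\label{lem:pilot}
Let $F$ be a subspace of dimension $j\ge1$ and let $s\ge j/m$. There is a function $\tilde\theta$ of $D_m$, depending on $F$ and $s$, such that $\E\,\angle(\theta,\tilde\theta)^4\le Cs^4$ whenever $\angle(\theta,F\cap\Sph)\le s$.
\end{lemma}
\begin{proof}
Select $\tilde\theta$ from a maximal $s$-separated subset of $F\cap\Sph$, for which $p_0\le2s/\pi$. For an integer $i\ge8$, \eqref{eq:test} and \eqref{eq:packing} give
\begin{equation*}
\Prob\bigl(is<\angle(\theta,\tilde\theta)\le(i+1)s\bigr)\le\bigl[(1+\pi(i+1))e^{-i/(4\pi)}\bigr]^j .
\end{equation*}
This is at most $e^{-i/20}$ once $i$ exceeds an absolute constant. Summation over $i$ proves the claim.
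\end{proof}

\subsection{Bayesian learning curves}
\begin{theorem}[Equivalence of learning curves]\label{thm:main}
For every $\delta\in(0,1)$ there are $C_\delta<\infty$ and $r_\delta>0$ such that, in every dimension, for every prior $\mu$ and all $1\le m\le n$,
\begin{equation}\label{eq:main-a}
\ell_{n+m}\le(1+\delta)\gamma\,\cE_n+C_\delta/m .
\end{equation}
If moreover $\log N(\operatorname{supp}\mu,r_\delta)\le r_\delta n$, then
\begin{equation}\label{eq:main-b}
\cE_{n+m}\le(1+\delta)\min\{\ell_n/\gamma,\ \pi\cB_n\}+C_\delta/m .
\end{equation}
\end{theorem}
\begin{proof}
Let $\hat\theta$ be a Bayes estimator based on $D_n$. Put $s=\delta\cE_n+1/m$ and $S=\lceil\angle(\theta,\hat\theta)/s\rceil$. Then $\E\,S\le1+1/\delta$, so $H(S)\le C_\delta$. The parameter lies in the cap with centre $\hat\theta$ and radius $sS$, and $\E[sS]\le\cE_n+s$. Proposition~\ref{prop:side} gives \eqref{eq:main-a}.

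For \eqref{eq:main-b}, take $K$ and $r_0$ from Theorem~\ref{thm:inverse}. On the event $\{\Delta(\mu_n)\le r_0\}$ choose a set $V$ of at most $K$ points with
\begin{equation*}
\E_{\mu_n}\angle(\theta,V)\le(1+\delta)\,\cG_\psi(\mu_n)+1/m .
\end{equation*}
The term $1/m$ allows us to take the first such set in a fixed enumeration of the finite subsets of a countable dense set, so the choice is measurable. Select a point of $V$ using the next $m$ observations, and return a fixed vector if $\Delta(\mu_n)>r_0$. Applying \eqref{eq:select} conditionally on $(\theta,D_n)$ gives
\begin{equation}\label{eq:two-stage}
\cE_{n+m}\le(1+\delta)^2\,\E\,\cG_\psi(\mu_n)+C_\delta/m+\pi\,\Prob(\Delta(\mu_n)>r_0).
\end{equation}

To bound the last term, put $r=r_\delta=r_0/14$. Use $D_n$ to select $\hat v$ from the centres of a minimal cover of the support by caps of radius $r$. By \eqref{eq:test}, we have $\sqrt{p(\hat v)}\le\sqrt{r/\pi}+\sqrt{2r}$, and hence $\angle(\theta,\hat v)\le13r$, except with probability at most $e^{rn}e^{-2rn}$. Now
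\begin{equation*}
\Delta(\mu_n)\le13r+\pi\,\Prob(\angle(\theta,\hat v)>13r\mid D_n).
\end{equation*}
Markov's inequality yields $\Prob(\Delta(\mu_n)>r_0)\le\pi e^{-rn}/r\le C_\delta/m$. Substitute this in \eqref{eq:two-stage}, use \eqref{eq:curves} for each choice of $\psi$, and replace $\delta$ by $\delta/3$.
\end{proof}

\begin{example}
The additive term in \eqref{eq:main-b} cannot be omitted. For the uniform prior with $d=2$ and $n\ge1$, the posterior is uniform on an arc of mean length $2\pi/(n+1)$. A new line cuts this arc with probability equal to its length divided by $\pi$, and does so at a uniform point. Hence $\ell_n=1/(n+1)$ and $\cB_n=\ell_n/2>c_*\ell_n$.
\end{example}

\subsection{Minimax risks}
Let $\cL_n(\Theta)$ be the supremum of $\ell_n(\mu)$ over all priors on $\Theta$.

\begin{corollary}[Minimax transfer]\label{cor:transfer}
Consider a sequence of problems in which $n\to\infty$ and $\log N(\Theta,r)=o(n)$ for every fixed $r>0$. Let $\varepsilon$ satisfy $n\varepsilon\to\infty$, and choose integers $m=o(n)$ with $m\varepsilon\to\infty$. Then
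\begin{equation}\label{eq:transfer}
(1-o(1))\frac{\cL_{n+2m}}\gamma-o(\varepsilon)\le\pi\Rcl_n\le R_n\le(1+o(1))\frac{\cL_{n-m}}\gamma+o(\varepsilon).
\end{equation}
In particular, $R_n\sim\pi\Rcl_n\sim\varepsilon$ if $\cL_{n'}\sim\gamma\varepsilon$ whenever $n'\sim n$. For $\Theta=\Sph$, the same statements hold with $\cL$ replaced by the information gain of the uniform prior.
\end{corollary}
\begin{proof}
We first note that $R_n=\sup_\mu\cE_n(\mu)$. For finite $\Theta$ this follows from the separating hyperplane theorem, since randomisation makes the set of risk vectors convex. It extends to compact $\Theta$ because every risk function is $(n+1)$-Lipschitz: the samples generated by $\theta$ and $\theta'$ differ with probability at most $n\angle(\theta,\theta')/\pi$. When $\Theta=\Sph$, conjugating a Bayes estimator for the uniform prior by a uniformly random rotation makes the law of its error independent of $\theta$. The uniform prior then attains the supremum.

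The upper bound in \eqref{eq:transfer} now follows from \eqref{eq:main-b}. For the lower bound, \eqref{eq:main-a} followed by \eqref{eq:main-b} gives
\begin{equation*}
\ell_{n+2m}\le(1+\delta)^2\gamma\pi\cB_n+C_\delta/m,
\end{equation*}
and $\cB_n\le\Rcl_n$. In both bounds $\delta$ is arbitrary.
\end{proof}

\section{Sharp asymptotics on the full sphere}\label{sec:sphere}
Throughout this section $\mu$ is the uniform prior on $\Sph$. We write $\xi_i=\ip\theta{X_i}$ and $\lambda=\log(Z_{n-1}/Z_n)$, so that $\E\,\lambda=\ell_{n-1}$.

\subsection{An exact identity for the information gain}
We need a form of Amari's law \citep{amari1993} that is uniform in the dimension. It is obtained by stretching the inputs in the direction of $\theta$.

\begin{proposition}[Dilation identity]\label{prop:dilation}
Let $\theta'$ be drawn from $\mu_n$, conditionally independently of $\theta$. Then
\begin{equation}\label{eq:dilation}
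n\,\E[(1-\xi_n^2)\lambda]=d-1-d\,\E\sin^2\angle(\theta,\theta').
\end{equation}
\end{proposition}
\begin{proof}
By rotation invariance we may fix $\theta=e_1$. Let $A_t=\operatorname{diag}(t,1,\ldots,1)$ for $t>0$, and let $Z_n(t)$ be the value of $Z_n$ when every $X_i$ is replaced by $A_tX_i$. This replacement does not change the labels. We differentiate $\E\log Z_n(t)$ at $t=1$ in two ways.

A vector $v$ is consistent with the transformed sample exactly when $A_tv$ is consistent with the original one. For uniform $v$, the direction of $A_tv$ has density $t^{-1}\|A_t^{-1}z\|^{-d}$ with respect to $\mu$. Hence
\begin{equation*}
\frac{Z_n(t)}{Z_n}=\int t^{-1}(1-z_1^2+z_1^2/t^2)^{-d/2}\,\mu_n(\mathrm dz).
\end{equation*}
The integrand is smooth and positive, and its derivative at $t=1$ is $dz_1^2-1$. The derivative of $\E\log Z_n(t)$ is therefore the right-hand side of \eqref{eq:dilation}.

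On the other hand, a Gaussian change of measure gives
\begin{equation*}
\E\log Z_n(t)=\E\Bigl[\log Z_n\prod_{i\le n}t^{-1}e^{(1-t^{-2})\xi_i^2/2}\Bigr].
\end{equation*}
There are at most $2^n$ label patterns, so $\Prob(Z_n\le z)\le2^nz$ and $\log Z_n\in L^2$. The product is differentiable in $L^2$ at $t=1$. By symmetry the derivative is thus $n\,\E[(\xi_n^2-1)\log Z_n]$. Since $\xi_n^2-1$ is centred and independent of $Z_{n-1}$, we may replace $\log Z_n$ by $-\lambda$.
\end{proof}

\begin{proposition}[Uniform information law]\label{prop:amari}
For all $n\ge d$,
\begin{equation}
|n\ell_{n-1}-(d-1)|\le Cd^2/n,\qquad \operatorname{Var}(\log Z_n)\le Cd .
\end{equation}
\end{proposition}
\begin{proof}
Put $s=d/n$. Lemma~\ref{lem:pilot} with $F=\R^d$ provides a function $\tilde\theta$ of $D_{n-1}$ whose error $\vartheta=\angle(\theta,\tilde\theta)$ satisfies $\E\,\vartheta^4\le Cs^4$. The variable $\zeta=\ip{\tilde\theta}{X_n}$ is standard normal and independent of $(\theta,D_{n-1})$. Distinguishing the cases $\vartheta\le1$ and $\vartheta>1$, we find
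\begin{equation*}
\Prob(y_{\tilde\theta}(X_n)\ne Y_n\mid\zeta)=\E[\Phi(-|\zeta|\cot\vartheta)\mid\zeta]\le Cs^4(1+\zeta^{-4}).
\end{equation*}
Let $P=P_{\mu_{n-1}}(X_n)$. Then $\min\{P,1-P\}$ is at most the probability that $\tilde\theta$ errs given $(D_{n-1},X_n)$. The bound on $\chi$ and Jensen's inequality, applied conditionally on $\zeta$, give
\begin{equation}\label{eq:second}
\E\,\lambda^2=\E\,\chi(P)\le C\,\E\min\{1,s^2(1+\zeta^{-2})\}\le Cs .
\end{equation}
The Efron-Stein inequality \citep[Theorem~3.1]{boucheron2013} states that $\operatorname{Var}f\le\sum_i\E(f-f_i)^2$ for a square-integrable function $f$ of independent variables, whenever $f_i$ does not depend on the $i$th variable. We apply it with $\theta$ fixed, which does not affect the law of $Z_n$, and obtain $\operatorname{Var}(\log Z_n)\le n\E\,\lambda^2\le Cd$.

Let $\theta'$ and $\theta''$ be posterior draws given $D_n$ and $D_{n-1}$, respectively. The angle of each with $\tilde\theta$ has the law of $\vartheta$, so the angle of each with $\theta$ has fourth moment at most $Cs^4$. In particular, the last term of \eqref{eq:dilation} is at most $Cds^2\le Cd^2/n$ in absolute value.

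The quantity $\beta=1-e^{-\lambda}$ is the conditional probability that $\theta''$ and $\theta$ disagree at $X_n$. On that event $|\xi_n|\le|\ip{\theta-\theta''}{X_n}|$, and hence $\E[\xi_n^4\beta]\le3\,\E\|\theta-\theta''\|^4\le Cs^4$. Since $\lambda\le\beta(1+\lambda)$ and $\beta^2\le\beta$, the Cauchy-Schwarz inequality and \eqref{eq:second} give
\begin{equation*}
0\le\E[\xi_n^2\lambda]\le\bigl(\E[\xi_n^4\beta]\bigr)^{1/2}\bigl(\E(1+\lambda)^2\bigr)^{1/2}\le Cs^2 .
\end{equation*}
Substitution in \eqref{eq:dilation} proves the first assertion.
\end{proof}

\subsection{Minimax risk and sample complexity}
\begin{theorem}[Sharp risk for all halfspaces]\label{thm:sphere}
Suppose that $d\to\infty$ and $n/d\to\infty$, at arbitrary relative rates, and put $\varepsilon=d/(\gamma n)$. Then
\begin{equation}
R_n(\Sph)\sim\pi\Rcl_n(\Sph)\sim\varepsilon .
\end{equation}
For uniform $\theta$ and fixed $\delta\in(0,1)$, every sequence of estimators satisfies $\Prob(\angle(\theta,\hat\theta)\le(1-\delta)\varepsilon)\to0$. There are estimators for which $\angle(\theta,\hat\theta)/\varepsilon\to1$ in probability, uniformly in $\theta$.
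\end{theorem}
\begin{proof}
We have $\log N(\Sph,r)\le C_rd=o(n)$, so the first assertion follows from Proposition~\ref{prop:amari} and Corollary~\ref{cor:transfer}.

For the second, we may fix any internal randomness of the estimator. Let $B$ be the cap with centre $\hat\theta$ and radius $(1-\delta)\varepsilon$, and put $p=\Prob(\theta\in B)$. Let $m=\lceil\delta n\rceil$ and $\Lambda=\log(Z_n/Z_{n+m})$. By Proposition~\ref{prop:amari}, $\E\,\Lambda=d\log(1+\delta)+o(d)$ and $\operatorname{Var}\Lambda\le Cd$. Therefore
\begin{equation*}
\E[\Lambda\one_{\{\theta\in B\}}]=pd\log(1+\delta)+o(d).
\end{equation*}
Now $e^{-\Lambda}$ is the $\mu_n$-probability of the $m$ new labels. It is at least $\mu_n(B)$ times their probability under $\mu_n(\cdot\mid B)$. Subadditivity of entropy and Lemma~\ref{lem:cap} give
\begin{equation*}
\E[\Lambda\one_{\{\theta\in B\}}]\le\E[-\mu_n(B)\log\mu_n(B)]+pm\gamma(1-\delta)\varepsilon\le pd\,\delta(1-\delta)+o(d).
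\end{equation*}
Since $\log(1+\delta)>\delta(1-\delta)$, it follows that $p\to0$.

Finally, consider the randomly rotated Bayes estimator in the proof of Corollary~\ref{cor:transfer}. Its normalised error is nonnegative, has mean tending to one, and falls below any fixed number smaller than one with vanishing probability. It therefore converges to one in probability, and its law does not depend on $\theta$.
\end{proof}

\begin{remark}
Fix any confidence level in $(0,1)$. By Theorem~\ref{thm:sphere}, the number of examples needed to return a homogeneous halfspace with misclassification probability at most $\epsilon$, at that confidence and for every target, is asymptotic to $c_*d/\epsilon$ as $d\to\infty$ and $\epsilon\to0$. The same holds for inputs uniform on the sphere, since the lengths of the inputs carry no information.
\end{remark}

\section{Sharp asymptotics for sparse and finite classes}\label{sec:sparse}
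\subsection{Permutation priors}
The priors used for the lower bounds have one known dominant coordinate and a small sparse perturbation. Let $1\le J<d$ be an integer, let $0<r\le1/2$, and define $a_1>\cdots>a_J>0$ by
\begin{equation}\label{eq:profile}
a_j^2=r^2\,\frac{2(J-j)+1}{J^2},\qquad\text{so that}\qquad\sum_{i>j}a_i^2=r^2(1-j/J)^2 .
\end{equation}
Let $\mu_{J,r}$ be the law of $(\sqrt{1-r^2},a_1,\ldots,a_J,0,\ldots,0)$ after a uniformly random permutation of its last $d-1$ coordinates.

The next proof decomposes the prior according to overlap with the true support, a device familiar from support recovery \citep{scarlett2017}. The resulting balance between support entropy and residual label entropy also appears in \citep[Theorem~2]{luneau2020}. Here it is needed with an error that remains small in relative terms as $r\to0$.

\begin{proposition}[Information under a permutation prior]\label{prop:permutation}
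Under $\mu_{J,r}$, for every $n$,
\begin{equation}\label{eq:info-lower}
\mathcal I_n\ge\min\Bigl\{J\log\frac{d-1}J,\ ng(r)\Bigr\}-J\log2-C\sqrt{nrJ}.
\end{equation}
Consequently, $\ell_n\sim\gamma r$ whenever $r\to0$, $d/J\to\infty$ and $\limsup\gamma nr/(J\log(d/J))<1$.
\end{proposition}
\begin{proof}
Fix $\theta$ in the support of the prior. Let $B$ be the support of $\theta$ with the first coordinate removed, and define $B'$ similarly for an independent draw $\theta'$. For $A\subset B$ put
\begin{equation*}
p_A=\Prob(B'\cap B=A)\le(J/(d-1))^{|A|},
\end{equation*}
and discard the sets for which $p_A=0$.

Let $\mathcal F_A$ be generated by the coordinates of $X_1,\ldots,X_n$ outside $B\setminus A$. Given the inputs and the event $B'\cap B=A$, the labels produced by $\theta'$ have a probability mass function $Q_A$ on $\{0,1\}^n$. It is $\mathcal F_A$-measurable, because $\theta'$ vanishes on $B\setminus A$. Let $P_A$ be the probability mass function of $Y=(Y_1,\ldots,Y_n)$ given $\mathcal F_A$. Then $\E[Q_A(Y)/P_A(Y)]\le1$, and
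\begin{equation*}
Z_n=\sum_Ap_AQ_A(Y)\le\Bigl(\sum_A\frac{Q_A(Y)}{P_A(Y)}\Bigr)\max_Ap_AP_A(Y).
\end{equation*}
There are at most $2^J$ sets $A$, so Jensen's inequality gives
\begin{equation}\label{eq:overlap}
-\E\log Z_n\ge\E\min_A\bigl[-\log p_A-\log P_A(Y)\bigr]-J\log2 .
\end{equation}

Define $r_A=\arcsin\|\theta_{B\setminus A}\|$. By \eqref{eq:profile}, $r(1-|A|/J)\le r_A\le\arcsin r$. Given $\mathcal F_A$, the labels are independent with success probabilities $\Phi(\zeta_i\cot r_A)$, in which the $\zeta_i$ are independent standard normal variables; for $A=B$ they are deterministic. Thus $-\log P_A(Y)$ is a sum of $n$ independent nonnegative variables, each with mean $g(r_A)$ and second moment
\begin{equation*}
\E\,\chi(\Phi(\zeta\cot r_A))\le\varphi(0)\tan r_A\int_\R\chi(\Phi(t))\dd t\le Cr .
\end{equation*}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the deficit $G_A=ng(r_A)+\log P_A(Y)$ satisfies $\E\,e^{tG_A}\le e^{Cnrt^2}$ for all $t>0$. Hence
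\begin{equation*}
\E\max_AG_A\le\inf_{t>0}\bigl(t^{-1}J\log2+Cnrt\bigr)\le C\sqrt{nrJ}.
\end{equation*}
Monotonicity and concavity of $g$ give
\begin{equation*}
-\log p_A+ng(r_A)\ge\frac{|A|}J\,J\log\frac{d-1}J+\Bigl(1-\frac{|A|}J\Bigr)ng(r).
\end{equation*}
Substituting these bounds in \eqref{eq:overlap} and averaging over $\theta$ proves \eqref{eq:info-lower}.

For the last assertion put $n_*=\lfloor J\log(d/J)/(\gamma r)\rfloor$. Then \eqref{eq:info-lower} gives $\mathcal I_{n_*}\ge(1-o(1))\gamma rn_*$. By Lemma~\ref{lem:cap}, every $\ell_i$ is at most $\gamma\arcsin r$, and monotonicity gives
\begin{equation*}
\mathcal I_{n_*}\le n\gamma\arcsin r+(n_*-n)\ell_n .
\end{equation*}
Since $\limsup n/n_*<1$, it follows that $\ell_n\sim\gamma r$.
\end{proof}

\begin{corollary}[Sharp bound for finite classes]\label{cor:finite}
Suppose that $M\to\infty$ and $\log M=o(n)$. With suprema taken over all dimensions and all sets of at most $M$ unit vectors,
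\begin{equation}
\sup_\Theta R_n(\Theta)\sim\pi\sup_\Theta\Rcl_n(\Theta)\sim\frac{\log M}{\gamma n}.
\end{equation}
\end{corollary}
\begin{proof}
Every prior on such a set satisfies $j\ell_j\le\mathcal I_j\le\log M$ for all $j$, and \eqref{eq:transfer} gives the upper bound. For the lower bound take $d=M+1$, $J=1$ and $r=(1-\delta)\log M/(\gamma n)$. The prior $\mu_{1,r}$ has $M$ atoms, and Proposition~\ref{prop:permutation} gives $\ell_{n'}\sim\gamma r$ for $n'\sim n$. Apply \eqref{eq:transfer} and let $\delta\to0$.
\end{proof}

\subsection{The extremal amplitude profile}
For $0\le q<2$ and an integer $k$ define, with the convention $0^0=0$,
\begin{equation}
\Theta_{q,k}=\Bigl\{\theta\in\Sph:\sum_j|\theta_j|^q\le k^{1-q/2}\Bigr\},\qquad\omega_q=\frac{2^{q/2}}{1+q/2}.
\end{equation}
Thus $\Theta_{0,k}$ consists of the $k$-sparse unit vectors, and $\Theta_{1,k}$ is the class of effectively sparse vectors of \citep{plan2013}. For $t>0$ let $a_\theta(t)$ be the $\lceil t\rceil$th largest of the numbers $|\theta_j|$, with $a_\theta(t)=0$ for $t>d$, and put $T_\theta(t)=(\int_t^\infty a_\theta^2)^{1/2}$. At an integer $j$, this is the norm of $\theta$ after its $j$ largest coordinates have been removed.

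\begin{lemma}[Triangular profile]\label{lem:triangle}
Let $r,J>0$ be real. If $T_\theta(t)\ge r(1-t/J)$ for all $t\in[0,J]$, then
\begin{equation*}
\sum_j|\theta_j|^q\ge\omega_qr^qJ^{1-q/2}.
\end{equation*}
The amplitudes \eqref{eq:profile} satisfy $\sum_ja_j^q\le1+\omega_qr^qJ^{1-q/2}$.
\end{lemma}
\begin{proof}
Define $b\ge0$ by $b(t)^2=2r^2(1-t/J)_+/J$. Then
\begin{equation*}
\int_t^\infty b^2=r^2(1-t/J)_+^2,\qquad\int_0^Jb^q=\omega_qr^qJ^{1-q/2}.
\end{equation*}
The hypothesis implies that $s=\|\theta\|_0\ge J$, which settles the first claim for $q=0$. For $q>0$, concavity of $x^{q/2}$ gives
\begin{equation*}
b^q-a_\theta^q\le\tfrac q2\,a_\theta^{q-2}(b^2-a_\theta^2)\qquad\text{on }(0,s].
\end{equation*}
The step function $a_\theta^{q-2}$ is positive and nondecreasing there, so it is a nonnegative combination of indicators of intervals $(j,s]$. The integral of $b^2-a_\theta^2$ over each such interval is nonpositive by hypothesis. Integration proves the first claim. The second follows from $a_j\le b(j-1)$, $b(0)\le1$ and monotonicity of $b$.
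\end{proof}

\subsection{Exact minimax risk}
\begin{theorem}[Sharp risk over sparse classes]\label{thm:sparse}
Fix $0\le q<2$ and put
\begin{equation}
L=\log\frac dk-\frac{2q}{2+q}\log\frac nk,\qquad
\varepsilon=\omega_q^{-2/(2+q)}\Bigl(\frac{kL}{\gamma n}\Bigr)^{(2-q)/(2+q)}.
\end{equation}
Along every joint path with $k\to\infty$, $L\to\infty$ and $kL/n\to0$,
\begin{equation}
R_n(\Theta_{q,k})\sim\pi\Rcl_n(\Theta_{q,k})\sim\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
Put $J=\gamma n\varepsilon/L$. The definition of $\varepsilon$ is equivalent to
\begin{equation}\label{eq:balance}
\omega_q\varepsilon^qJ^{1-q/2}=k^{1-q/2}.
\end{equation}
Since $J$ is a constant multiple of $k(n/(kL))^{2q/(2+q)}$, we have
\begin{equation*}
\varepsilon\to0,\qquad J\to\infty,\qquad\log(d/J)\sim L,\qquad J=o(n\varepsilon).
\end{equation*}

We first check the covering condition of Corollary~\ref{cor:transfer}. For $q>0$, the bound $a_\theta(j)^q\le k^{1-q/2}/j$ gives $T_\theta(j)^2\le(k/j)^{2/q-1}$. For every $q$ and fixed $r>0$, each point of $\Theta_{q,k}$ is therefore within angle $r/2$ of a $C_{q,r}k$-sparse unit vector. Counting supports and using \eqref{eq:packing}, we obtain
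\begin{equation*}
\log N(\Theta_{q,k},r)\le C_{q,r}\,k\log(d/k)\le C_{q,r}\bigl(kL+k\log(n/k)\bigr)=o(n).
\end{equation*}
Replacing $n$ by $n'\sim n$ preserves the hypotheses and changes $\varepsilon$ by a factor $1+o(1)$. It is thus enough to prove that $\cL_n(\Theta_{q,k})\sim\gamma\varepsilon$. Fix $\delta\in(0,1/2)$.

For the lower bound take $J'=\lfloor(1-\delta)J\rfloor$ and $r=(1-2\delta)\varepsilon$. By Lemma~\ref{lem:triangle} and \eqref{eq:balance}, the atoms of $\mu_{J',r}$ satisfy
\begin{equation*}
\sum_j|\theta_j|^q\le2+((1-\delta)k)^{1-q/2},
\end{equation*}
so they eventually belong to $\Theta_{q,k}$. Moreover, $\gamma nr/(J'\log(d/J'))\to(1-2\delta)/(1-\delta)<1$. Proposition~\ref{prop:permutation} gives $\cL_n\ge(1-2\delta-o(1))\gamma\varepsilon$.

For the upper bound, we claim that each $\theta\in\Theta_{q,k}$ admits $t\in[0,J]$ with $T_\theta(t)\le\varepsilon(1-t/J)$. Otherwise, by continuity, the hypothesis of Lemma~\ref{lem:triangle} would hold with parameters $(1+\eta)\varepsilon$ and $(1+\eta)J$ for some $\eta>0$, contradicting \eqref{eq:balance}. Take the least such $t$, which is positive because $T_\theta(0)=1$. Let $A=A(\theta)$ index the $\lceil t\rceil$ largest coordinates in absolute value, with ties broken by index. Then $1\le|A|\le J+1$ and
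\begin{equation}\label{eq:budget}
\|\theta_{A^c}\|\le\tau_A:=\varepsilon\Bigl(1-\frac{|A|-1}J\Bigr),\qquad
\gamma\tau_A+\frac{L|A|}n=\gamma\varepsilon\Bigl(1+\frac1J\Bigr).
\end{equation}
For each index set $A$ fix a maximal $\delta\varepsilon$-separated set of unit vectors supported on $A$, and let $v=v(\theta)$ be its point nearest to $\theta$. Then $\angle(\theta,v)\le\arcsin\tau_A+\delta\varepsilon\le3\varepsilon$.

Now let $\theta$ have an arbitrary prior on $\Theta_{q,k}$, and put $m=\lfloor\delta n\rfloor$. We estimate the entropy of $S=(A,v)$ given $D_m$; all bounds are uniform in the prior. Since $\log\binom dj\le j\log(ed/j)\le j\log(d/J)+J$,
\begin{equation*}
H(A)\le\log(J+1)+\E\log\binom d{|A|}\le(1+o(1))L\,\E|A|+2J .
\end{equation*}
Eventually $(J+1)/m\le2\varepsilon$. Lemma~\ref{lem:pilot}, applied with $s=2\varepsilon$ to the coordinate subspace indexed by $A$, then gives a function $\tilde\theta$ of $(A,D_m)$ with $\E\,\angle(\theta,\tilde\theta)\le C\varepsilon$. The integer $U=\lceil\angle(v,\tilde\theta)/(\delta\varepsilon)\rceil$ therefore has mean at most $C/\delta$. By \eqref{eq:packing}, there are at most $(1+\pi U)^{J+1}$ possible values of $v$ given $(A,D_m,U)$. Hence
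\begin{equation*}
H(v\mid A,D_m)\le H(U)+(J+1)\,\E\log(1+\pi U)\le C_\delta J .
\end{equation*}
Apply Proposition~\ref{prop:side} with $m$ initial and $n-m$ further observations. Using \eqref{eq:budget} and $J=o(n\varepsilon)$, we obtain
\begin{align*}
\ell_n&\le\gamma\,\E\arcsin\tau_A+\gamma\delta\varepsilon+\frac{(1+o(1))L\,\E|A|+C_\delta J}{(1-\delta)n}\\
&\le\Bigl(\frac1{1-\delta}+\delta+o(1)\Bigr)\gamma\varepsilon .
\end{align*}
Letting $\delta\to0$ in the two bounds completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sparse} also gives the minimax Euclidean error over estimators with values in $\R^d$. The upper bound holds because a chord is shorter than its arc. For the lower bound, Proposition~\ref{prop:permutation} and \eqref{eq:main-a} give $\cE_n(\mu_{J',r})\ge(1-o(1))r$, and this prior is supported within distance $2r$ of $e_1$. An estimate at distance more than $4r$ from $e_1$ may be replaced by $e_1$ without increasing its error. Every remaining estimate has angular error at most $1+o(1)$ times its Euclidean error.

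The expected worst-case error is at least the worst-case expected error, so the lower bound applies to uniform recovery as well. For $q=1$ and Gaussian inputs, it exceeds the bound of \citep{chen2026}, in expectation and in the present regime, by a factor of order $(L\sqrt{\log n})^{1/3}$.
\end{remark}

\begin{remark}
The profile \eqref{eq:profile} has a simple interpretation. Identifying one more coordinate costs about $L$ nats, while a residual of norm $T$ leaves about $\gamma nT$ nats of uncertainty in the labels. The hardest signal makes every stopping point equally costly, so its residual norm decreases linearly and its squared amplitudes form a triangle. In the normal means problem the second cost is proportional to $T^2$, and the same balance produces the equal spikes of \citep{donoho1994}.
\end{remark}

\section{Discussion and concluding remarks}\label{sec:discussion}
The Opper-Haussler constant is determined by the Gaussian boundary layer alone: it is the ratio of the integrated zero-one Bayes risk to the integrated entropy of a Gaussian threshold. Any concentrated posterior can be divided into boundedly many pieces whose thresholds are, on average, nearly Gaussian, and the Wasserstein continuity of the cumulative Bayes risk transfers this ratio to the posterior. The minimax problem is thereby reduced to the calculation of an entropy. We have carried out this calculation by a dilation identity on the full sphere and by a coding argument for sparse and finite classes.

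Several questions are not settled by these results. The estimators use the full posterior, and we make no claim that the constants are attainable in polynomial time. The upper bounds concern a signal fixed before the inputs are drawn, so they do not give the constant for uniform recovery. Theorem~\ref{thm:sparse} excludes bounded $k$ and bounded $L$, and in particular proportional sparsity. For proportional sparsity, and for smoothness classes such as ellipsoids, Corollary~\ref{cor:transfer} reduces the problem to finding $\cL_n(\Theta)$, which we have not done. Label noise and non-Gaussian designs are also outside the scope of the analysis.

\appendix
\section{Concavity of the Gaussian boundary entropy}\label{app:g}
Put $f=h\circ\Phi$ and $\kappa=\varphi^2/(\Phi(1-\Phi))$, which is positive and integrable. Direct differentiation gives $f''(t)=-\kappa(t)-tf'(t)$. Let $u(c)=\E\,f(c\zeta)$ for $c>0$. Gaussian integration by parts yields
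\begin{equation*}
u'(c)=\E[\zeta f'(c\zeta)]=c\,\E\,f''(c\zeta)=-c\,\E\,\kappa(c\zeta)-c^2u'(c).
\end{equation*}
Now $g(r)=u(\cot r)$, and the derivative of $\cot r$ is $-(1+\cot^2r)$. Hence
\begin{equation*}
g'(r)=\cot r\;\E\,\kappa(\zeta\cot r)=\int_\R\varphi(t\tan r)\kappa(t)\dd t,\qquad0<r<\pi/2 .
\end{equation*}
This expression is positive and decreasing in $r$, so $g$ is increasing and concave. Finally, dominated convergence gives
\begin{equation*}
g(r)=\tan r\int_\R\varphi(t\tan r)f(t)\dd t\sim\gamma r\qquad(r\to0).
\end{equation*}

\end{document}
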